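# Message Passing, Upper Bounds and Even-Hole-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sum-product message passing estimates the partition function Z of a graphical model. Unlike a linear programming (LP) relaxation of the MAP problem, the estimate can err in either direction. Foulds et al. (2011) compare pairwise and clique relaxations for NAND Markov random fields, both of which bound the MAP value from above on every graph. We ask on which graphs their sum-product counterparts, the Bethe and Kikuchi approximations, bound Z from above for all weights. For both, the answer is exactly the even-hole-free graphs. On these graphs the Kikuchi approximation lies between Z and Z², and equals Z only if the graph is chordal. We also determine, for arbitrary factor graphs, which patterns of hard constraints make the Bethe approximation an upper bound, and we derive closed-form bounds on the number of graph colorings.

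## 1 INTRODUCTION

Two basic queries on a graphical model are to find a maximum a posteriori (MAP) configuration and to compute the partition function Z. Message passing approaches both by optimizing over locally consistent beliefs. For MAP this is an LP relaxation, and its value is always an upper bound. For Z the objective also contains an approximate entropy, as in the Bethe and Kikuchi approximations (Yedidia et al., 2005), and the guarantee is lost. It can be restored by using a concave overestimate of the entropy (Wainwright et al., 2005; Globerson and Jaakkola, 2007), at some cost in accuracy.

The known guarantees for the unmodified Bethe approximation are mostly *lower* bounds. They cover permanents (Schrijver, 1998; Gurvits, 2011), log-supermodular models, including stable sets in bipartite graphs (Ruozzi, 2012), and certain real stable models (Straszak and Vishnoi, 2017). Upper bounds for permanents lose an exponential factor (Anari and Rezaei, 2019; Dong and Jain, 2026). The approximation is known to overestimate on a single frustrated cycle (Chertkov and Chernyak, 2006; Weller et al., 2014), but we know of no earlier characterization of the models on which it must overestimate.

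Foulds et al. (2011) study the NAND Markov random fields (NMRFs) of Jebara (2009). They point out that the pairwise relaxation, MAPLPR, is tight for all weights only on bipartite graphs, whereas the clique relaxation, CC_LP, is tight on all perfect graphs. They therefore move message passing to the factor graph of maximal cliques. We ask when the upper bounds given by these relaxations survive the passage from maximizing to summing. Table 1 gives the answer.

| Approximation of Z | Underlying LP | Upper bound for all weights iff the graph is |
|---|---|---|
| Bethe, on edges | MAPLPR | even-hole-free |
| Bethe, on maximal cliques | CC_LP | even-hole-free and diamond-free |
| Kikuchi, on cliques | CC_LP | even-hole-free |

Table 1: Upper bounds for NMRFs.

The Kikuchi approximation was known to be exact on chordal graphs (Van Houdt, 2017), which are the graphs that are both even-hole-free and perfect. Our results split this fact in two: one inequality characterizes even-hole-free graphs, and the other characterizes perfect graphs.

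Section 2 gives definitions. Section 3 reduces entropy inequalities to counting dimensions, by an argument that OpenAI (2026) used for lower bounds on the entropy of perfect matchings. Upper bounds require in addition that the local constraints have no linear dependencies, and proving this is our main step. We do so for general factor graphs in Section 4 and for overlapping cliques in Section 5. Section 6 applies the results to colorings, and Section 7 discusses what remains open.

## 2 BACKGROUND

We write $\eta(t)=-t\log t$, with $\eta(0)=0$, and $h(t)=\eta(t)+\eta(1-t)$. For a vector $x$ and a set $K$ we write $x(K)=\sum_{i\in K}x_i$. Cliques are nonempty and need not be maximal.

### 2.1 Perfect and Even-Hole-Free Graphs

A *hole* is a chordless cycle of length at least four, and a graph without holes is *chordal*. A *diamond* is $K_4$ minus an edge. A graph is *perfect* if chromatic number and clique number $\omega$ agree on all its induced subgraphs. Let $\mathrm{STAB}(G)$ be the convex hull of the incidence vectors of the stable sets of $G$. Then $G$ is perfect if and only if $\mathrm{STAB}(G)$ is described by $x\ge0$ and the clique constraints $x(K)\le1$ (Chvátal, 1975).

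A shortest cycle in an induced bipartite subgraph is an even hole. Hence *$G$ is even-hole-free if and only if the union of any two stable sets induces a forest.* We use forests through one fact, proved by repeatedly deleting a leaf:

**(F)** If real labels on the edges of a forest sum to zero at every node, then all labels are zero.

### 2.2 NAND Markov Random Fields

An NMRF on $G=(V,E)$ has a binary variable for each node and forbids adjacent ones. With weights $f\in\mathbb R^V$, its partition function is
$$Z=\sum_{S\text{ stable}}e^{f(S)}.$$
We allow negative weights. Nodes of negative weight can be discarded for MAP, but they contribute to Z.

For $x\in\mathrm{STAB}(G)$, let $H(x)$ be the largest entropy of a random stable set with marginals $x$. The Gibbs variational principle states that
$$\log Z=\max_{x\in \mathrm{STAB}(G)} f^Tx+H(x). \tag{1}$$

### 2.3 Pairwise and Clique Approximations

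A clique $K$ has $|K|+1$ allowed states, and its entropy is determined by the node marginals:
$$h_K(x)=\sum_{i\in K}\eta(x_i)+\eta(1-x(K)),\qquad h_\emptyset=0.$$
Fix $r\ge2$, and let $K$ and $L$ range over cliques with at most $r$ nodes. Define counting numbers $c_K=\sum_{L\supseteq K}(-1)^{|L|-|K|}$. Exchanging the order of summation shows that
$$\sum_{K\supseteq Q}c_K=1\quad\text{for every clique } Q \text{ with } |Q|\le r. \tag{2}$$
Let $P_r=\{x\ge0: x(K)\le 1\text{ for all such }K\}$, and set
$$H_r(x)=\sum_Kc_Kh_K(x),\qquad \log Z_r=\max_{x\in P_r}f^Tx+H_r(x).$$
These are the clique approximations of Van Houdt (2017). For $r=2$ we get the ordinary Bethe approximation, over the polytope of MAPLPR. For $r\ge\omega(G)$ we get the Kikuchi approximation, over the polytope of CC_LP. In that case we write $H_{CC}$, $P_{CC}$ and $Z_{CC}$.

We will often use a consequence of compactness. If $g$ and $p\ge0$ are continuous on a polytope and $p$ vanishes somewhere, then $\max(g-tp)\to\max_{p=0}g$ as $t\to\infty$.

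**Lemma 2.1.** *For every graph $G$ the following hold.*

1. *$H_r\ge H_{r+1}$ on $P_{r+1}$, and so $Z_2\ge Z_3\ge\dots\ge Z_{CC}$.*
2. *On vectors supported in $W\subseteq V$, the function $H_r$ agrees with that of $G[W]$. As the weights outside $W$ tend to $-\infty$, both $Z$ and $Z_r$ tend to their values on $G[W]$.*
3. *Order the nodes, and let each $A_i$ be empty or a clique of earlier neighbors of $i$. Then $H_{CC}\le\sum_i (h_{A_i\cup\{i\}}-h_{A_i})$ on $P_{CC}$.*

*Proof.* We have $H_r=\sum_{|L|\le r}\Delta_L$, where $\Delta_L=\sum_{K\subseteq L}(-1)^{|L|-|K|}h_K$. If $x_i=0$ for some $i\in L$, the terms of $\Delta_L$ cancel in pairs. This gives part 2.

Suppose that $|L|=m\ge2$. The terms $\eta(x_i)$ cancel, leaving an $m$-fold difference of $\psi(t)=\eta(1-t)$. For $x(L)<1$,
$$\Delta_L(x)=\int_{\prod_{i\in L}[0,x_i]}\psi^{(m)}\Big(\sum_i t_i\Big)\,dt,\qquad \psi^{(m)}(t)=-\frac{(m-2)!}{(1-t)^{m-1}}.$$
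Thus $\Delta_L\le0$, and by continuity this also holds when $x(L)=1$. Part 1 follows.

For part 3, group the cliques $L$ by their last node $i$, and discard those not contained in $A_i\cup\{i\}$. The discarded terms are nonpositive. By Möbius inversion, the remaining terms for $i$ sum to $h_{A_i\cup\{i\}}-h_{A_i}$. □

Tree-reweighted entropies are convex combinations of the sums in part 3, as are conditional entropy decompositions whose clusters are cliques. So whenever $Z_{CC}$ is an upper bound, it is at least as tight as all of these bounds.

## 3 COMPARING ENTROPIES USING FACE DIMENSIONS

Let $\mathcal X$ be a nonempty set of 0/1 vectors with convex hull $P$. For $x\in P$, let $H(x)$ be the largest entropy of a distribution on $\mathcal X$ with mean $x$, and let $F_x$ be the smallest face of $P$ containing $x$.

A *region* $R$ is a partition of $\mathcal X$ into states, such that the indicator of each state is the restriction of an affine function $\ell$. The probability of that state is then $\ell(x)$. Let $h_R(x)$ be the entropy of these probabilities, and let $N_R(x)$ be the number of them that are positive. Given real coefficients $c_R$, put
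$$\Phi(x)=\sum_Rc_Rh_R(x),\qquad \delta(x)=\sum_Rc_R\,(N_R(x)-1).$$
The following lemma is a two-sided form of the covariance argument of OpenAI (2026).

**Lemma 3.1.** *If $\dim F_x\le\delta(x)$ for all $x\in P$, then $H\le\Phi$ on $P$. If $\dim F_x\ge\delta(x)$ for all $x\in P$, then $H\ge\Phi$ on $P$.*

*Proof.* The function $H$ is upper semicontinuous by compactness. It is lower semicontinuous because it is concave on a polytope (Rockafellar, 1970, Theorem 10.2).

Suppose that $x$ is not a vertex, and use orthonormal coordinates on the affine hull of $F=F_x$. Every distribution with mean in $F$ is supported on $\mathcal X\cap F$. By exponential family duality (Wainwright and Jordan, 2008, Chapter 3), $H$ is smooth on the relative interior of $F$ with Hessian $-C^{-1}$. Here $C\succ0$ is the covariance of the maximum entropy distribution. Hence $\operatorname{tr}(C\nabla^2H)=-\dim F$.

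Now consider a state with indicator $\ell$. If $\ell(x)=0$, then $\ell$ vanishes on $F$. Otherwise, since $\ell$ is 0/1-valued on $\mathcal X$,
$$\operatorname{tr}\big(C\,\nabla^2\eta(\ell)\big)=-\frac{\operatorname{Var}\ell}{\ell(x)}=-(1-\ell(x)).$$
Summing over the states of $R$ gives $-(N_R-1)$. Therefore
$$\operatorname{tr}\big(C\,\nabla^2(H-\Phi)\big)=\delta(x)-\dim F_x. \tag{3}$$

Assume the first hypothesis. For $\varepsilon>0$, let $x$ maximize $g=H-\Phi+\varepsilon\|x\|^2$ on $P$. If $x$ were not a vertex, the Hessian of $g$ along $F_x$ would be negative semidefinite. But (3) gives $\operatorname{tr}(C\nabla^2g)\ge2\varepsilon\operatorname{tr}C>0$. So $x$ is a vertex, where $H=\Phi=0$. Letting $\varepsilon\to0$ proves $H\le\Phi$. For the second statement, use $\Phi-H$ in place of $H-\Phi$. □

## 4 BETHE IS AN UPPER BOUND WHEN DISAGREEMENTS ARE ACYCLIC

Consider any factor graph with finite-valued variables $i$, of degrees $d_i$, and factors $a$. Fix for each factor a set of allowed local configurations, and assume that some global configuration is feasible. Log-potentials $\theta$ assign real values to the states of each variable and to the allowed states of each factor. The Bethe approximation is
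$$\log Z_B=\max_\mu\ \theta^T\mu+H_B(\mu),\qquad H_B=\sum_ah_a-\sum_i(d_i-1)h_i ,$$
where $\mu$ ranges over locally consistent beliefs supported on allowed states.

For feasible configurations $y$ and $z$, the *disagreement graph* $D(y,z)$ consists of the variables with $y_i\ne z_i$, their incident edges, and their neighboring factors.

**Theorem 4.1.** *We have $Z\le Z_B$ for all $\theta$ if and only if $D(y,z)$ is a forest for every pair of feasible configurations.*

*Proof.* Suppose that all disagreement graphs are forests. Represent each feasible configuration by the indicators of its variable and factor states, so that $P$ is the marginal polytope. Fix $\mu\in P$, and let $\mathcal Y$ be the set of configurations in $F_\mu$. A state has positive probability at $\mu$ exactly when some member of $\mathcal Y$ uses it.

Let $W$ be the space of real functions on $\mathcal Y$ modulo constants. Let $W_i$ and $W_a$ be the subspaces of functions of $y_i$ and of $y_a$. Their dimensions are $N_i-1$ and $N_a-1$, and $W_i\subseteq W_a$ when $i$ is adjacent to $a$. Consider the linear maps
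$$\bigoplus_{\text{edges }ia}W_i\ \xrightarrow{\ B\ }\ \bigoplus_iW_i\oplus\bigoplus_aW_a\ \xrightarrow{\ \Sigma\ }\ W,$$
where $(Bg)_a=\sum_ig_{ia}$, $(Bg)_i=-\sum_ag_{ia}$, and $\Sigma$ adds all components. Then $\Sigma B=0$. The image of $\Sigma$ consists of the affine functions on $F_\mu$ modulo constants, so it has dimension $\dim F_\mu$.

We claim that $B$ is injective. Let $Bg=0$ and $y,z\in\mathcal Y$, and label each edge $ia$ with $g_{ia}(y)-g_{ia}(z)$. The labels vanish outside $D(y,z)$ and sum to zero at every node. By (F) they are all zero. Since $y$ and $z$ were arbitrary, each $g_{ia}$ is constant, which proves the claim. It follows that
$$\dim F_\mu\le\sum_i(N_i-1)+\sum_a(N_a-1)-\sum_id_i(N_i-1)=\delta(\mu).$$
Lemma 3.1 gives $H\le H_B$ on $P$, and the variational principle gives $Z\le Z_B$.

Conversely, suppose that a component of $D(y,z)$ contains a cycle. Reset $z$ to agree with $y$ outside this component. Every factor still sees one of its two original states, so $z$ remains feasible, and $D=D(y,z)$ is now connected. Give log-potential $0$ to all states used by $y$ or $z$, and $-t$ to the other allowed states. Then $Z\ge2$.

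By connectivity, any consistent beliefs supported on the unpenalized states are a mixture of $y$ and $z$, with some weight $p$. For such beliefs,
$$H_B=\big(|V(D)|-|E(D)|\big)\,h(p)\le0.$$
Hence $Z_B\to1$ as $t\to\infty$. □

Disagreements on trees play a related role for MAP in the local optimality theorem of Weiss and Freeman (2001). We now apply Theorem 4.1 to the factor graph on which Foulds et al. (2011) run their higher-order algorithms.

**Corollary 4.2.** *On the factor graph with one NAND factor per maximal clique, $Z\le Z_B$ for all $f$ if and only if $G$ has no even hole and no induced diamond.*

*Proof.* Any log-potential on the allowed states of a NAND factor is affine, so up to a constant it can be absorbed into $f$. For stable sets $S$ and $S'$, each clique contains at most two nodes of $S\triangle S'$. Apart from pendant factors, $D(S,S')$ therefore arises from $G[S\triangle S']$ by replacing each edge with one two-edge path for every maximal clique containing it.

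These graphs are all forests exactly when $G$ is even-hole-free and no edge lies in two maximal cliques. The latter condition says that $G$ has no induced diamond. □

Thus moving from edges to maximal clique factors can destroy the upper bound, even on a chordal graph. The five-node counterexample graph of Foulds et al. (2011, Figure 2) is chordal and contains a diamond, so it is an instance.

## 5 CLIQUE APPROXIMATIONS

The Kikuchi approximation corrects for overlaps between cliques. We show that it uses the full strength of CC_LP while remaining an upper bound on every graph where the pairwise approximation is one.

### 5.1 Tight Cliques

Let $x\in\mathrm{STAB}(G)$ have support $U$. Call a clique $Q$ *tight* if $Q\subseteq U$ and $x(Q)=1$. Let $\tau$ be the number of tight cliques, and let $\rho$ be the rank of their incidence vectors.

For any clique $K$, the quantity $N_K-1$ equals $|K\cap U|$ if $x(K)<1$, and $|K\cap U|-1$ if $x(K)=1$. The second case occurs exactly when $K$ contains a tight clique, and that clique must then be $K\cap U$. Applying (2) to single nodes and to tight cliques, we find for $\Phi=H_{CC}$ that
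$$\delta(x)=|U|-\tau. \tag{4}$$
Every point of $F_x$ is supported in $U$ and satisfies the tight clique equations. Hence
$$\dim F_x\le|U|-\rho. \tag{5}$$
Lemma 3.1 will therefore give an upper bound if $\rho=\tau$.

**Lemma 5.1.** *If $G$ is even-hole-free, the tight cliques at any $x\in\mathrm{STAB}(G)$ have linearly independent incidence vectors.*

*Proof.* Write $x$ as a convex combination, with positive coefficients, of a family $\mathcal S$ of stable sets. Every node of $U$ belongs to a member of $\mathcal S$, and every member of $\mathcal S$ meets every tight clique exactly once.

Suppose that $\sum_Qa_Q\mathbf 1_Q=0$, where $Q$ ranges over the tight cliques. For nonempty $J\subseteq U$, define
$$w(J)=\sum_{Q\supseteq J}a_Q .$$
We show that $w(J)=0$ by induction on $|J|$. For $|J|=1$ this is our assumption. If $J$ is not a clique, the sum is empty.

Otherwise choose distinct $u,v\in J$ and put $J_0=J\setminus\{u,v\}$. Take $S,S'\in\mathcal S$ with $u\in S$ and $v\in S'$. Since $J$ is a clique, $S\cap J=\{u\}$ and $S'\cap J=\{v\}$. So the forest $G[S\triangle S']$ contains the edge $uv$ and avoids $J_0$. Label each of its edges $pq$ with $w(J_0\cup\{p,q\})$.

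Let $p\in S\setminus S'$. A tight clique containing $J_0\cup\{p\}$ contains exactly one node $q$ of $S'$. This node is adjacent to $p$, so it lies in $S'\setminus S$. The labels at $p$ therefore sum to $w(J_0\cup\{p\})$, which is zero by induction. The same holds at the nodes of $S'\setminus S$. By (F), the label $w(J)$ of $uv$ is zero.

Finally, $x$ is positive on $U$, so no tight clique contains another. Hence $a_Q=w(Q)=0$ for every $Q$. □

### 5.2 The Characterization

**Theorem 5.2.** *For every graph $G$ and every $r\ge2$, the following are equivalent:*

- *(a) $G$ is even-hole-free;*
- *(b) $H\le H_r$ on $\mathrm{STAB}(G)$;*
- *(c) $Z\le Z_r$ for all weights $f$.*

*Proof.* Under (a), Lemma 5.1 together with (4) and (5) gives $\dim F_x\le\delta(x)$ for all $x$. Lemmas 3.1 and 2.1 then give $H\le H_{CC}\le H_r$, which is (b). By (1), (b) implies (c).

Suppose that $G$ has a hole of length $2m$. By part 2 of Lemma 2.1, it suffices to violate (c) on the hole itself, where $Z_r=Z_2$. Give every node weight $\beta$, so that $Z\ge2e^{m\beta}$. On $P_2$ we have $x(V)\le m$, with equality exactly when $x$ alternates between two values $p$ and $1-p$. At such points $H_2=2m\,h(p)-2m\,h(p)=0$. Hence $e^{-m\beta}Z_r\to1$ as $\beta\to\infty$, and (c) fails. □

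The opposite inequality needs no independence argument. As in the matching case of OpenAI (2026), it follows from a description of the polytope.

**Proposition 5.3.** *If $G$ is perfect, then $H\ge H_{CC}$ on $P_{CC}$. Moreover, $Z\ge Z_{CC}$ for all $f$ if and only if $G$ is perfect.*

*Proof.* If $G$ is perfect, then $\mathrm{STAB}(G)=P_{CC}$, so (5) is an equality. Since $\rho\le\tau$, Lemma 3.1 gives $H\ge H_{CC}$, and hence $Z\ge Z_{CC}$. If $G$ is not perfect, some $f^Tx$ has a larger maximum on $P_{CC}$ than on $\mathrm{STAB}(G)$. The entropies are bounded, so $Z_{CC}>Z$ at large multiples of $f$. □

Theorem 5.2 also yields a bound for arbitrary graphs.

**Corollary 5.4.** *If $T\subseteq V$ meets every even hole, then $Z\le2^{|T|}Z_{CC}$. The factor cannot be improved for any value of $|T|$.*

*Proof.* For a stable set $\sigma\subseteq T$, let $G_\sigma$ be obtained by deleting $T$ and the neighbors of $\sigma$. The stable sets with $S\cap T=\sigma$ contribute
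$$e^{f(\sigma)}Z(G_\sigma)\le e^{f(\sigma)}Z_{CC}(G_\sigma)\le Z_{CC}(G).$$
For the last step, extend a vector on $G_\sigma$ by ones on $\sigma$ and zeros elsewhere, which leaves $H_{CC}$ unchanged. Now sum over $\sigma$. Disjoint even holes with large equal weights attain the factor in the limit. □

### 5.3 Properties of the Bound

For fixed $r$, the bound $Z_r$ can be very loose. On $K_n$ with $n>r$ and all weights $\beta\to\infty$, we have $\log Z\sim\beta$ but $\log Z_r\sim n\beta/r$. Using all cliques removes this dependence on $n$.

**Theorem 5.5.** *If $G$ is even-hole-free, then for every $f$,*
$$Z\le Z_{CC}\le Z^2 .$$
*The first inequality is an equality if $G$ is chordal, and is strict for every $f$ otherwise.*

*Proof.* The first inequality is Theorem 5.2. For the second, we use the theorem of Chudnovsky and Seymour (2023) that every nonempty even-hole-free graph has a node whose neighborhood is the union of two cliques, possibly empty. Applying it repeatedly, order the nodes so that the earlier neighbors of $i$ form such a union $A_i\cup B_i$.

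Let $x\in P_{CC}$ and $a_i=1-x(A_i)$, so that $a_i\ge x_i$. For $0\le p\le q$, define $\phi(q,p)=q\,h(p/q)$, with $\phi(0,0)=0$. This function is homogeneous and nondecreasing in $q$. Part 3 of Lemma 2.1 reads
$$H_{CC}(x)\le\sum_i\phi(a_i,x_i). \tag{6}$$

Build a random stable set by visiting the nodes in order. Let $q_i$ be the probability that no earlier neighbor of $i$ has been selected. On that event, select $i$ with probability $x_i/(2q_i)$. Inductively each earlier node $j$ has marginal $x_j/2$, so
$$q_i\ge1-\tfrac12x(A_i)-\tfrac12x(B_i)\ge \tfrac12a_i\ge\tfrac12x_i .$$
The rule is therefore well defined, and it gives $i$ the marginal $x_i/2$. (If $q_i=0$, then $x_i=0$.) By the chain rule for entropy and (6),
$$H(x/2)\ge\sum_i\phi(q_i,x_i/2)\ge\tfrac12\sum_i\phi(a_i,x_i)\ge\tfrac12H_{CC}(x).$$
Now (1), applied at $x/2$, gives $f^Tx+H_{CC}(x)\le2\log Z$.

Chordal graphs are perfect, so Proposition 5.3 gives equality for them. Conversely, suppose that $Z=Z_{CC}$ for some $f$. The function $u=H-H_{CC}\le0$ must then vanish at the true marginals, which lie in the interior of $\mathrm{STAB}(G)$.

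Hopf's maximum principle states that a $C^2$ function on a connected open set is constant if it attains its maximum and satisfies $\operatorname{tr}(C\nabla^2u)\ge0$ for a continuous positive definite $C$ (Gilbarg and Trudinger, 2001, Theorem 3.5). By (3) and continuity, $u$ vanishes on all of $\mathrm{STAB}(G)$. Then (3) forces $\dim F_x=\delta(x)$ at every non-vertex $x$.

If $G$ is not chordal, it has a hole of odd length $2m+1\ge5$. Let $x$ be the average of the maximum stable sets of this hole, so that $x_i=m/(2m+1)$ on the hole. No clique is tight, so $\delta(x)=2m+1$. But $x$ attains the valid inequality $x(\text{hole})\le m$, so $\dim F_x\le2m$. This is a contradiction. □

These guarantees concern the global optimum that defines $Z_r$. They do not extend to every fixed point of sum-product, as the following example shows.

**Example 5.6.** Join the ends of an edge $uv$ by $m$ internally disjoint paths of four edges each. Every hole of this graph has length five, and $H_{CC}=H_2$. Take $x\equiv1/3$ and $f=-\nabla H_2(x)$. Then $x$ is stationary, and so corresponds to a fixed point of sum-product. With $b$ denoting the local beliefs at $x$, direct substitution gives
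$$\frac{Z}{\exp(f^Tx+H_2(x))}=\sum_{y}\prod_ib_i(y_i)\prod_{ij\in E}\frac{b_{ij}(y_i,y_j)}{b_i(y_i)\,b_j(y_j)} .$$
Along each path the beliefs define a Markov chain with correlation $-1/2$ per edge, and hence $1/16$ between its ends. When $y_u=y_v=0$, summing out a path gives the factor $(\frac49+\frac1{16}\cdot\frac29)/\frac49=\frac{33}{32}$. The ratio is therefore at least $\frac13(33/32)^m$, which exceeds one for $m\ge36$.

By Theorem 5.2, this stationary point is not a global maximum, so $H_2$ is not concave on $P_2$. In particular, $H_2$ is an upper bound on the entropy that is not a nonnegative combination of conditional entropies of the local beliefs.

## 6 COUNTING COLORINGS

The entropy inequalities also give bounds that involve no optimization. Let $\operatorname{col}(G,k)$ be the number of proper $k$-colorings of $G$, let $\kappa_s$ be the number of cliques of size $s$, and let $(k)_s=k(k-1)\cdots(k-s+1)$. For integers $k\ge\omega(G)$, use the counting numbers of $H_{CC}$ to define
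$$\Pi(G,k)=\prod_K\big((k)_{|K|}\big)^{c_K}=\prod_{j=0}^{\omega-1}(k-j)^{e_j},\qquad e_j=\sum_{s>j}(-1)^{s-1-j}\binom{s-1}{j}\kappa_s .$$
For chordal graphs this is the known clique formula for the chromatic polynomial (see Agnarsson, 2003).

**Theorem 6.1.** *Let $k\ge\omega(G)$ be an integer. If $G$ is even-hole-free, then $\operatorname{col}(G,k)\le\Pi(G,k)$. If $G$ is perfect, then $\operatorname{col}(G,k)\ge\Pi(G,k)$. Each inequality, required of all induced subgraphs and all admissible $k$, characterizes its class.*

*Proof.* We remove one color class at a time, as Schrijver (1998) does for edge colorings. For $k=0$ the graph has no nodes, and both sides equal one.

Let $k\ge1$ and $x\equiv1/k$, and let $S$ be any random stable set with marginals $x$. It meets a clique $K$ of size $s$ with probability $s/k$. In particular, $\omega(G-S)\le k-1$ almost surely. With the convention $0\log0=0$,
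$$h_K(x)=\log k-(1-\tfrac sk)\log(k-s),$$
$$\mathbb E\log(k-1)_{|K\setminus S|}=\log(k-1)_{s-1}+(1-\tfrac sk)\log(k-s).$$
These two quantities add up to $\log(k)_s$. Moreover,
$$\sum_Kc_K\log(k-1)_{|K\setminus S|}=\sum_L\sum_{K\subseteq L}(-1)^{|L|-|K|}\log(k-1)_{|K\setminus S|}=\log\Pi(G-S,k-1),$$
because the inner sum cancels whenever $L$ meets $S$. Therefore
$$\log\Pi(G,k)=H_{CC}(x)+\mathbb E\log\Pi(G-S,k-1). \tag{7}$$

Let $G$ be even-hole-free. We may assume that it has a $k$-coloring. Take $S$ to be the last color class of a uniformly random $k$-coloring, which has marginals $x$ by symmetry. The chain rule gives
$$\log\operatorname{col}(G,k)\le H(x)+\mathbb E\log\operatorname{col}(G-S,k-1). \tag{8}$$
Theorem 5.2, induction on $k$ and (7) give the upper bound.

Let $G$ be perfect. Then $x\in\mathrm{STAB}(G)$, and we take $S$ to have maximum entropy. Since $\operatorname{col}(G,k)=\sum_{S\text{ stable}}\operatorname{col}(G-S,k-1)$, Jensen's inequality gives (8) in the reverse direction. Proposition 5.3, induction and (7) give the lower bound.

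For the converses, an even hole has two 2-colorings, while $\Pi=1$ at $k=2$. An imperfect graph has an induced subgraph $G'$ with $\operatorname{col}(G',\omega(G'))=0$, while $\Pi$ is positive. □

The lower bound contains the inequality $\operatorname{col}(G,k)\ge k^{|V|}(1-1/k)^{|E|}$ for bipartite graphs (Csikvári and Lin, 2017). Applied to line graphs, it gives Schrijver's (1998) bound of $(k!^2/k^k)^n$ edge colorings for a simple $k$-regular bipartite graph on $2n$ nodes. Table 2 illustrates both directions.

| Graph | Class | col(G, 3) | Π(G, 3) |
|---|---|---|---|
| 5-cycle | even-hole-free | 30 | 32 |
| $K_4$ with the three edges at one node subdivided once | even-hole-free | 36 | 128/3 |
| Figure 2 of Foulds et al. (2011) | chordal | 12 | 12 |
| 4-cycle | perfect | 18 | 16 |
| Triangular prism | perfect | 12 | 32/3 |

Table 2: Exact counts and the clique formula.

## 7 DISCUSSION

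For MAP estimation in NMRFs, the choice between edges and cliques determines the graphs on which the relaxation is tight. For the partition function, the pairwise and Kikuchi approximations are upper bounds on the same graphs, namely those without even holes. The choice determines the quality of the bound instead: with all cliques, $\log Z$ is overestimated by a factor of at most two. In general factor graphs, whether the Bethe approximation is always an upper bound is decided by pairs of feasible configurations alone.

We have not given an efficient algorithm for $Z_{CC}$ itself, and Example 5.6 shows that its objective need not be concave. Replacing $H_{CC}$ by the concave right side of (6) gives a convex program, which has polynomially many constraints because even-hole-free graphs have $O(|V|^2)$ maximal cliques (Farber, 1989). By the proof of Theorem 5.5, its value lies between $\log Z_{CC}$ and $2\log Z$. The best exponent in that theorem remains open; the 5-cycle with large equal weights shows that it is at least $5/4$.
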